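# An $N^{0.26}$ MAP approximation for non-negative dense energy functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time algorithm for maximizing energy functions with non-negative first and second order potentials on arbitrary graphs. If there are $N$ site-label pairs, the labeling it returns is within a factor $O(N^{0.26})$ of the optimum. The best published worst-case bound that we know is $O(N^{1/3})$. The algorithm builds short lists of candidate labels and turns each list into a partial labeling. The analysis follows a nested sequence of lists, and also compares late lists with early ones. The same bound holds under one-to-one matching constraints. We do not reach the conjectured exponent $1/4$, and the degree of the polynomial running time is very large.

## 1. Introduction

MAP labeling is hardest when the sites are densely connected and each has many labels, as in object recognition. We ask what can be guaranteed there, independently of the data, when the potentials are only assumed to be non-negative. In complexity theory this problem is called weighted Max 2-CSP.

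Leordeanu and Hebert (2006) relax the labels of each site to a sphere and obtain a fraction $1/L$ of the optimal energy, where $L$ is the number of labels. Semidefinite programming improves this to $\Omega(\log L/L)$ (Kindler, Kolla and Trevisan, 2016). For large fixed $L$, a fraction $L^{-1+\epsilon}$ is NP-hard to guarantee (Minzer and Zheng, 2024).

That hardness result needs far more sites than labels. When the number of sites $S$ is comparable to $L$, as in many experiments of Leordeanu and Hebert, the relevant parameter is $N=SL$. Charikar, Hajiaghayi and Karloff (2011) obtain a factor $O(N^{1/3})$. Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan (2017) identify $N^{1/4}$ as the natural threshold and reach $N^{1/4+\epsilon}$ in a semi-random model. Their worst-case algorithm, with exponent about $0.233$, is restricted to satisfiable projection constraints. A general exponent below $1/4$ would improve the best known algorithm for Densest $k$-Subgraph (Bhaskara et al., 2010), since splitting a graph at random into $k$ sites preserves that optimum up to a constant factor.

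We obtain the exponent $0.26$ for all non-negative energies. For $S=L$, this lowers the approximation factor from $L^{2/3}$ to $L^{0.52}$.

Our work is related to that of Bhaskara et al. (2010), from whom we take the idea of forming lists by guessing a few vertices and taking neighborhoods. The algorithm has two stages. The first generates all lists with short descriptions (Section 3). The second maps a list to a labeling by a best response, as in ICM (Besag, 1986) (Section 4). The analysis does not fix a pattern of guesses in advance. It optimizes lists on the two sides of the graph in turn, while a trade-off parameter decreases (Sections 5 and 6). The hierarchy of description lengths is modeled on strong regularity arguments (Alon et al., 2000). Integrating over the parameter was suggested by the area theorem of coding theory (Méasson, Montanari and Urbanke, 2008).

## 2. Problem Formulation

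We maximize

$$E(x)=\tfrac12\sum_{ia;jb}x_{ia}x_{jb}Q_{ia;jb}+\sum_{ia}x_{ia}D_{ia}$$

subject to $x_{ia}\in\{0,1\}$ and $\sum_a x_{ia}=1$. The matrix $Q$ is symmetric and vanishes within each site. All potentials are non-negative rationals. This assumption matters, because adding a constant to the energy changes approximation factors. Sites may have different numbers of labels, and $N$ is the total number of pairs $ia$.

**Theorem 1:** There is a deterministic polynomial-time algorithm that, for every such energy, returns a labeling with $E(x)\ge E_{opt}/O(N^{0.26})$.

Small instances are solved exhaustively, so we take $N$ large. We write $\log$ for the logarithm to base $N$. Polylogarithmic factors therefore become terms $o(1)$, and $\approx$ denotes equality up to such terms.

**Removing the weights.** The first order terms can be maximized site by site, so at the cost of a factor 2 we ignore them. Let $q$ be the largest entry of $Q$. Entries below $q/N^2$ contribute at most half of the optimum. The others fall into logarithmically many dyadic classes. Also, any two sites differ in some bit of their indices.

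Choosing a class and a bit gives an unweighted bipartite graph $G$. Its vertices are the pairs $ia$, the bit places each on side 1 or side 2, and its edges are the entries of the class that join the sides. For some choice, the edges of $G$ used by an optimal labeling carry a $1/\mathrm{polylog}(N)$ fraction of the optimum. We call these edges and their endpoints *planted*. Each site has at most one planted vertex.

**Regular edge sets.** An edge set is *regular* if the degrees of its endpoints on each side agree up to a fixed polylogarithmic factor. Every nonempty edge set $P$ has a regular subset of size $|P|/\mathrm{polylog}(N)$.

To see this, classify the edges by the dyadic classes $[t_i,2t_i)$ of their two end degrees, and keep the largest class $P'$. It has $n_i\le |P|/t_i$ endpoints on side $i$. Repeatedly delete vertices of side $i$ with degree below $|P'|/(4n_i)$. At most half of $P'$ is lost, and what remains is regular.

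For a regular set $P$ with endpoint sets $V_1(P)$ and $V_2(P)$, put

$$\beta_i=\log|V_i(P)|,\qquad I=\beta_1+\beta_2-\log|P|,\qquad \delta_i=\beta_i-I .$$

Both $I$ and $\delta_i$ are non-negative. Every endpoint on the side opposite to $i$ has $N^{\delta_i+o(1)}$ neighbors in $P$.

**Pieces.** Fix a regular set $P^*$ containing a $1/\mathrm{polylog}(N)$ fraction of the planted edges. Let $\pi_i$ be its largest degree on side $i$, rounded up to a power of two. Put $\gamma=0.25998$.

A *piece* is a nonempty set $Z$ of vertices from distinct sites. Its *price* is $\pi_1|Z_1|+\pi_2|Z_2|$, where $Z_i$ is its part on side $i$. It is *profitable* if it spans at least $N^{-\gamma}$ times its price in edges.

## 3. Candidate Lists

A *list* is a set of vertices on one side of $G$. Lists are built by programs. Each instruction produces one of the following from earlier lists $A,B$ and an integer $0\le t\le N$:

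- a whole side, a single vertex, or $A\cap B$;
- the vertices with at least $t$ neighbors in $A$, or those on the opposite side with at most $t$;
- the vertices of $A$ whose site has at most $t$ vertices in $A$.

For constant $b$, there are $N^{O(b)}$ programs with at most $b$ instructions. We fix $b$ in Section 5.

The algorithm tries every class, bit, $\pi_1$ and $\pi_2$, and keeps the best result of the following procedure.

1. **Stage 1.** Generate all lists with programs of at most $b$ instructions.
2. **Stage 2.** For each list $B$:
   - (a) keep one vertex of $B$ from each site that meets $B$;
   - (b) let each site on the other side add one vertex or none, so as to maximize the number of edges minus $N^{-\gamma}$ times the price;
   - (c) if the piece is profitable, accept it, delete its sites from $G$, and return to Stage 1.
3. When no list succeeds, label the remaining sites arbitrarily.

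**Proposition:** If at least half of $P^*$ remains in $G$, then some list gives a profitable piece.

The Proposition implies Theorem 1. Deleting the sites of a piece removes at most its price in edges of $P^*$. At termination the accepted pieces therefore have total price at least $|P^*|/2$, and they span at least $N^{-\gamma}|P^*|/2$ edges. Since $\gamma<0.26$, the polylogarithmic losses are absorbed.

Sections 4 to 6 prove the Proposition. We assume throughout that no list gives a profitable piece, and we derive a contradiction.

## 4. Mapping a List to a Labeling

For a regular set of planted edges, define the *margins*

$$\Delta_1=\delta_1+\gamma-\log\pi_2,\qquad \Delta_2=\delta_2+\gamma-\log\pi_1 .$$

Let $P_{-1}$ be a regular subset of the remaining part of $P^*$, of size $|P^*|/\mathrm{polylog}(N)$. Both of its margins are $\gamma+o(1)$.

The next statement transfers a list from one side to the other. It also holds with the sides exchanged.

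**Inequality 1:** Let $P$ be a regular set of planted edges. Let $W\supseteq V_2(P)$ be a list in which each vertex of $V_1(P)$ has at most $N^{\delta_2+c}$ neighbors. Let $A$ be a list on side 1, let $Y\subseteq A\cap V_1(P)$ be nonempty, and put $\lambda=\log(|A|/|Y|)$.

Then $O(1)$ further instructions give lists $W'\subseteq A$ and $B\subseteq W$, for which there are a regular $P'\subseteq P$ between $W'\cap Y$ and $B$ and a number $c'\ge0$ with the following properties. Primes denote the parameters of $P'$, and $j'=\lambda-c'$.

- (a) $\beta_1'\approx\log|Y|$ and $\delta_2'\approx\delta_2$. Each vertex of $V_2(P')$ has at most $N^{\delta_1'+c'}$ neighbors in $W'$.
- (b) $\log|B|\le\beta_2'+j'+c+o(1)$.
- (c) $j'\ge\min(\Delta_1',\Delta_2')-o(1)$, provided that the program for $B$ has at most $b$ instructions.

**Proof:** Let $W'$ consist of the vertices of $A$ that have at most $N^{\delta_2+c}$ neighbors in $W$, and whose site has at most $2N^\lambda$ vertices in $A$. At most $|Y|/2$ sites fail the second test, so $W'$ contains half of $Y$.

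Classify the edges of $P$ at $W'\cap Y$ by the dyadic class $[t,2t)$ of the degree into $W'$ of their other endpoint. Keep the largest class and pass to a regular subset $P'$. Define $c'$ by $2t=N^{\delta_1'+c'}$. Then $c'\ge0$, because planted neighbors are neighbors.

We have $\beta_1'+\delta_2'=\log|P'|\ge\log|Y|+\delta_2-o(1)$. Also $\beta_1'\le\log|Y|$ and $\delta_2'\le\delta_2+o(1)$. This proves (a).

Let $B$ be the set of vertices of $W$ with at least $t$ neighbors in $W'$. Counting edges gives $t|B|\le|A|N^{\delta_2+c}$. Since $\beta_1'+\delta_2'=\beta_2'+\delta_1'$, this is (b).

For (c), suppose that Stage 2 keeps $m$ vertices of $B$. Then $m\ge|V_2(P')|$. Let each site on side 1 choose at most one vertex, picking each of its vertices in $W'$ with probability $1/(2N^\lambda)$. In expectation at most $|Y|/2$ vertices are chosen, and there are at least $mN^{\delta_1'-j'}/4$ edges. The expected price, multiplied by $N^{-\gamma}$, is at most

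$$mN^{\delta_1'-\Delta_1'}+|Y|N^{\delta_2'-\Delta_2'}\le mN^{\delta_1'-\min(\Delta_1',\Delta_2')+o(1)} .$$

The response in step 2(b) is at least as good as this random one. It is not profitable, so (c) follows. ∎

Apply this to $P_{-1}$, with $W$ a whole side and $A=Y$ a single vertex. Then $\delta_1'=0$ and $j'\approx0$, so (c) gives $\log\pi_2\ge\gamma-o(1)$. The same holds for $\pi_1$. Hence every regular set of planted edges satisfies

$$\delta_i\ge\Delta_i-o(1). \tag{1}$$

## 5. Descending Stage

We now construct one particular program. The construction uses the planted edges, which is permitted because the algorithm enumerates all programs.

Fix a large constant $R$. Put $\tau=R^{-2}$, $\eta=R^{-6}$ and $\rho_k=R(1+\tau)^{-k}$. Let $n=O(R^2\ln R)$ be the first index with $\rho_n\le1/R$. All implied constants below are independent of $R$, and $N$ is large in terms of $R$.

For a nonempty set $Y$ of planted vertices in a list $A$, define

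$$\mathrm{score}_\rho(A,Y)=\rho\log|Y|-\log(|A|/|Y|).$$

The score rewards planted vertices and penalizes dilution. It increases with $|Y|$, and it lies in $[-1,R]$ when $0<\rho\le R$.

Let $C$ bound the number of instructions in one use of Inequality 1, followed by an intersection with the neighborhood of a vertex. Define budgets

$$b_n=2C,\qquad b_{k-1}=b_k+(R+1)b_k/\eta+C,\qquad b=b_{-1}+C .$$

Start with $P_{-1}$, with the two whole sides as $W_{-1}$ and $B_{-1}$, and with $c_{-1}=1$. Step $k=0,\dots,n$ acts on the side containing $B_{k-1}$, so the active side alternates.

1. Extend the program to produce a list $A_k\subseteq B_{k-1}$. Let $Y_k$ be the set of endpoints of $P_{k-1}$ in $A_k$, which must be nonempty. Choose the extension to maximize $\mathrm{score}_{\rho_k}(A_k,Y_k)-\eta\ell/b_k$, where $\ell$ is its length.
2. Apply Inequality 1 to $(W_{k-1},P_{k-1},c_{k-1})$ and $(A_k,Y_k)$. Name the results $W_k,B_k,P_k,c_k,\lambda_k$ and $j_k=\lambda_k-c_k$.

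The choice $A_k=B_{k-1}$ has length zero, so $\ell\le(R+1)b_k/\eta$. Optimality also makes $A_k$ *stable*: no sublist obtained with at most $b_k$ further instructions, paired with a subset of $Y_k$, has a score larger by more than $\eta$. The budget $b_k$ covers all later steps, with $C$ instructions to spare. Every list used below has a program of at most $b$ instructions.

Write $I_k$ and $\Delta_i^k$ for the parameters of $P_k$, and put

$$K_k=I_k-j_k/\rho_k .$$

Up to $o(1)$, the margins do not increase, and by (a) only the margin of the active side changes. It follows that $I_k$ does not increase either. We replace these three sequences by their running minima, which changes them by $o(1)$.

**Inequality 2:** Let $0\le k<l$ have opposite parity. Apply Inequality 1 to $(W_k,P_k,c_k)$ and $(A_l,Y_l)$, obtaining $I'$ and $j'$. Up to errors $O(R^{-5})$,

$$I'-j'/\rho_k\le K_k\qquad\text{and}\qquad j'/\rho_l\le I' .$$

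**Proof:** Suppose that $A_l$ is on side 1. We omit terms $o(1)$. The new list $B$ lies in $A_k$. By (b) and the stability of $A_k$,

$$\rho_k\beta_2'-j'-c_k\le\rho_k\log|Y_k|-\lambda_k+\eta .$$

Since $\delta_2$ is unchanged, $\beta_2'-\log|Y_k|=I'-I_k$. This gives the first claim.

Next intersect $W'$ with the neighborhood of a vertex of $V_2(P')$. The result has at most $N^{\delta_1'+c'}$ vertices and contains $N^{\delta_1'}$ vertices of $Y_l$. By the stability of $A_l$,

$$\rho_l\delta_1'-c'\le\rho_l\beta_1'-\lambda_l+\eta .$$

This is the second claim. ∎

For $l=k+1$, this application is step $k+1$ itself. Thus, with the same errors, for $k\ge1$,

$$K_k\ge0,\qquad K_{k-1}\ge K_k+j_k\left(\frac1{\rho_k}-\frac1{\rho_{k-1}}\right). \tag{2}$$

From now on, $\lesssim$ denotes an inequality up to an additive $O(1/R)$.

Let $\Delta=\min(\Delta_1^1,\Delta_2^1)$. Comparing $A_k$ with $B_{k-1}$ shows that step $k$ lowers the active $\beta_i$ by at most $1/\rho_k+o(1)$. Hence $\Delta\gtrsim\gamma$ and $I_1\gtrsim I_0$.

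For $\rho_n\le t\le R$, let $k(t)$ be the first index with $\rho_k\le t$. Let $a_i(t)$ be $\Delta_i^{k(t)}$ clipped to $[0,\Delta]$, and put $a_i(t)=0$ for $t<\rho_n$. The functions

$$d=\min(a_1,a_2),\qquad \bar d=\max(a_1,a_2)$$

are non-decreasing and right-continuous, and both equal $\Delta$ from $\rho_1$ on. Let $\mu$ be the measure of mass $\Delta$ with distribution function $d$. Put

$$\Lambda(\rho)=\int_0^\rho\frac{d(t)}{t^2}\,dt,\qquad J(x)=\Lambda(x)+\frac{d(x)}x=\int_{u\le x}\frac{\mu(du)}u,\qquad s=K_0-\Lambda(R).$$

When $d(\rho_k)>0$, part (c) gives $j_k\ge d(\rho_k)-o(1)$. Summing (2) over these steps gives

$$\Lambda(\rho_k)\lesssim K_k\lesssim s+\Lambda(\rho_k)\qquad\text{whenever } d(\rho_k)>0. \tag{3}$$

In particular $s\gtrsim0$ and $I_0\gtrsim s+J(R)$. Also $I_k\gtrsim J(\rho_k)$ for every $k$, since $J$ vanishes where $d$ does.

**Inequality 3:** For each side $i$,

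$$1\gtrsim 2\Delta+s+\int\frac{\mu(du)}u+\int_0^R(\Delta-a_i(t))\,dt .$$

**Proof:** Let $i$ be active at steps $k$ and $k+2$. The score of $A_{k+2}$ is at least that of $B_{k+1}$. By (b), up to $o(1)$,

$$c_k-c_{k+2}\ge\rho_{k+2}(\Delta_i^k-\Delta_i^{k+2})+\rho_{k+2}(I_{k+1}-I_{k+2})-(j_{k+1}-j_{k+2}).$$

Inequality 2 bounds $j_{k+1}-j_{k+2}$ by $\rho_{k+1}(I_{k+1}-I_{k+2})+O(R^{-4})$. So the last two terms, summed over all steps, are at least $-O(1/R)$.

A drop of the margin at step $k+2$ affects $a_i(t)$ only for $t<\rho_{k+1}=(1+\tau)\rho_{k+2}$. Summing, and using that the final $c$ is non-negative, we obtain

$$c_k\gtrsim\int_0^R(\Delta-a_i(t))\,dt$$

for the first step $k\in\{0,1\}$ at which $i$ is active. At that step,

$$1\ge\log|A_k|\approx\delta_i+I_k+j_k+c_k .$$

By (1) and (c), both $\delta_i$ and $j_k$ are at least $\Delta-o(1)$. Finally, $I_k\gtrsim s+J(R)$. ∎

If one side had $a_i=d$ throughout, Inequality 3 would give

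$$1\gtrsim2\Delta+\int(u+1/u)\,\mu(du)\ge4\Delta ,$$

which is the exponent $1/4$. The difficulty is that the sides may take turns having the smaller margin. We control the larger margin by using Inequality 2 with distant steps.

**Inequality 4:** For $0<x<\rho\le2$,

$$\frac{\bar d(x)+J(x)}{1+x}\left(1-\frac x\rho\right)\lesssim s+\Lambda(\rho).$$

**Proof:** If $\bar d(x)=0$, the left side vanishes. Otherwise put $m=\bar d(x)+J(x)=O(1)$ and $z=xm/(1+x)$. For $x\le t\le R$, let

$$H(t)=s+\Lambda(t)-z(1/x-1/t).$$

We must show $H(\rho)\gtrsim0$. Since $H'(t)=(d(t)-z)/t^2$, the minimum of $H$ is at the first $t^*\ge x$ with $d(t^*)\ge z$, or at $R$ if there is no such point.

If there is none, then $z>\Delta$. Hence $z/x=m-z\le J(R)$, and $H(R)\ge s\gtrsim0$. If $t^*\le(1+\tau)^4x$, then $H(t^*)\ge s-O(\tau)$.

In the remaining case $t^*=\rho_{k^*}$ for some $k^*\ge1$. Let side $i$ attain $\bar d(x)$, and let $l\in\{k(x)-1,k(x)\}$ be a step at which $i$ is active. Then $\rho_l\le(1+\tau)x$ and $\Delta_i^l+I_l\gtrsim m$. Choose $k\in\{k^*-1,k^*\}$ of parity opposite to $l$, so that $0\le k<l$.

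Apply Inequality 2 to these steps. By (a), the resulting margins are $\Delta_i^l+I_l-I'$ on side $i$ and at least $z$ on the other side, up to $o(1)$. Part (c) and the bound $j'/\rho_l\le I'$ give

$$I'\gtrsim\min\left(\frac m{1+\rho_l},\frac z{\rho_l}\right)\gtrsim\frac zx .$$

Therefore

$$K_k\gtrsim I'(1-\rho_l/\rho_k)\gtrsim z(1/x-1/t^*).$$

By (3), $K_k\lesssim s+\Lambda(\rho_k)\lesssim s+\Lambda(t^*)$. Hence $H(t^*)\gtrsim0$. ∎

## 6. Data Independent Lower Bound

We show that Inequalities 3 and 4 force $\Delta\lesssim0.25997$. For large $R$ this contradicts $\Delta\gtrsim\gamma$.

Besides $\bar d\le\Delta$, we use two bounds on $\bar d$. The first integrates Inequality 4 over a segment $[x,x']$, with a fixed parameter $\rho\ge x'+0.2$:

$$\int_x^{x'}\bar d\;\lesssim\; w\rho s+\int\frac{w(\rho-u)_+-\ell(u)}u\,\mu(du). \tag{4}$$

Here $\ell(u)$ is the length of $[x,x']\cap[u,\infty)$, and the *weight* of the segment is

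$$w=\int_x^{x'}\frac{1+t}{\rho-t}\,dt=(1+\rho)\ln\frac{\rho-x}{\rho-x'}-(x'-x).$$

The weight may be replaced by a bounded upper estimate.

For the second bound, call $c$ a *crossing* if $\bar d(x)\le d(c)$ for all $x<c$. By monotonicity, every point where $a_1$ and $a_2$ are equal or change order is a crossing.

Given a crossing $c$, choose $y\le c\le e$. Use (4) on segments covering $[0,y]$ and $[c,e]$. Use $\bar d\le d(c)$ on $[y,c)$, and $\bar d\le\Delta$ beyond $e$. Adding Inequality 3 for the two sides gives

$$2-4\Delta\gtrsim\Big(2-\sum w\rho\Big)s+(2\sqrt2+0.865)\Delta+\int\frac{f(u)}u\,\mu(du),$$

where the sums run over the segments and

$$f(u)=(\sqrt2-u)^2+(e-0.865)u+\sum\ell(u)-\sum w(\rho-u)_+-(c-y)\,u\,\mathbf 1[u\le c].$$

If $\sum w\rho\le2$ and $f\ge0$, then

$$\Delta\lesssim\frac2{4.865+2\sqrt2}<0.25997 .$$

**Case 1: there is a crossing $c\in[0.865,1]$.** Take $y=0.71$ and $e=c$. Use $\rho=0.7$ on $[0,0.42]$ and $\rho=1$ on $[0.42,0.71]$. The weights are at most $1.14$ and $1.1$, so $\sum w\rho<1.9$.

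For $u>1$, every term of $f$ is non-negative. For $u\le1$,

$$f(u)\ge(1-u)(0.9-u)+0.016u-0.14(0.7-u)_+ .$$

On $[0,0.9]$ the first term exceeds or equals the subtracted one. On $[0.9,1]$ it is at least $-0.0025$. Thus $f\ge0$.

**Case 2: there is a crossing $c\in[0.55,0.865]$.** Take $e=0.865$ and the following segments:

- $[0,y]$ with $\rho=c$, of weight $w_0$;
- $[c,0.66]$ with $\rho=0.865$, of weight $w_1$, present only if $c<0.66$;
- $[\max(c,0.66),0.865]$ with $\rho=1.2$, of weight $w_2\le0.846$.

The table gives our choice of $y$ and bounds on the weights. The three linear bounds come from tangents to concave functions of $c$, at $0.76$ for $w_0$, at $0.58$ for $w_1$ and at $0.8$ for $w_2$.

| Range of $c$ | $c-y$ | $w_0\le$ | $w_1\le$ | $w_2\le$ | $\sum w\rho\le$ |
|---|---|---|---|---|---|
| $[0.55,0.66]$ | $0.43$ | $0.482$ | $3.75-5.54c$ | $0.846$ | $1.95$ |
| $[0.66,0.865]$ | $1/3$ | $2.14c-0.6$ | $0$ | $3.926-4.5c$ | $1.69$ |

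Let $u>c$. Since $w_1<1$,

$$f(u)\ge(\sqrt2-u)^2-0.846(1.2-u)_+ .$$

This is non-negative by $(p+q)^2\ge4pq$, because $4(\sqrt2-1.2)>0.856$.

For $u\le c$,

$$f(u)\ge f(c)+(c-u)\big(2\sqrt2-2c+(c-y)-w_0-w_1-w_2\big).$$

In the two rows, the last factor is at least $3.54c-1.82$ and $0.36c-0.165$, respectively. Both are positive. Also $f(c)$ is at least

$$-4.54c^2+5.129c-1.394\qquad\text{and}\qquad-3.5c^2+5.164c-1.8462 ,$$

respectively. Each is concave and positive at both ends of its range. Thus $f\ge0$.

**Case 3: there is no crossing in $[0.55,1]$.** One side then has the larger $a_i$ on an interval $[0.55,c)$ that ends at a crossing $c>1$. Add Inequality 3 with coefficient 2 for this side and coefficient 3 for the other. The integrand is $2(\Delta-\bar d)+3(\Delta-d)$ on $[0.55,c)$. Elsewhere it is at least $3(\Delta-\bar d)+2(\Delta-d)$.

Use (4) with $\rho=0.76$ on $[0,0.44]$, and with $\rho=1.1$ on $[0.44,0.55]$ and $[0.55,0.745]$. Including the coefficients, the total weights for these two values of $\rho$ are at most $3.25$ and $2.27$. Use $\bar d\le d(c)$ on $[0.745,c)$.

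The coefficient of $s$ is positive, since $3.25\cdot0.76+2.27\cdot1.1=4.967<5$. We obtain

$$5-10\Delta\gtrsim(2\sqrt{15}+1.49)\Delta+\int\frac{g(u)}u\,\mu(du),$$

where, for $u\le c$,

$$g(u)=3\big(\sqrt{5/3}-u\big)^2+2(0.745-u)_+-3.25(0.76-u)_+-2.27(1.1-u)_+ ,$$

and, for $u>c$,

$$g(u)=2u^2-6.236u+5-2.27(1.1-u)_+ .$$

We check that $g\ge0$.

- For $u\le0.745$, we have $g(u)\ge3u^2-4.226u+1.523$, which has negative discriminant.
- On $[0.745,0.76]$, we have $g(u)\ge u(3u-2.226)+0.033>0$.
- On $[0.76,c]$, use $(p+q)^2\ge4pq$ and $12(\sqrt{5/3}-1.1)>2.29$.
- For $u>c>1$, the quadratic is at least $2(u-1.559)^2+0.139$. It is positive, and it exceeds $0.56$ on $(1,1.1]$, where the subtracted term is below $0.23$.

Hence $\Delta\lesssim5/(11.49+2\sqrt{15})<0.25997$.

All three cases contradict $\Delta\gtrsim0.25998$ once the constant $R$ is large enough. This proves the Proposition and Theorem 1. ∎

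## 7. One-to-One Constraints

In matching problems there are $S$ sites and $S$ labels, and each label is used exactly once. This is the maximum quadratic assignment problem. Makarychev, Manokaran and Sviridenko (2014) obtain a factor $O(\sqrt S)$ when $Q$ is the Kronecker product of two matrices. We allow any non-negative $Q$.

**Theorem 2:** With non-negative potentials and one-to-one constraints, a factor $O(S^{0.52})$ is achievable in deterministic polynomial time.

**Proof:** Here $N=S^2$, and pieces are partial matchings. Set to zero the entries of $Q$ between conflicting pairs. The first order terms form a linear assignment problem. The rest of the proof needs four changes.

1. Define the sides by one bit of the site index and one bit of the label index, trying both pairings of their values and discarding the other vertices. The sides then share no site and no label. Every planted edge is retained by some choice.
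2. Allow instructions that bound the multiplicity of a label. In Inequality 1, bound both site and label multiplicities by $4N^\lambda$. Half of $Y$ still survives.
3. In Stage 2, keep a maximum partial matching in $B$, which has at least $|V_2(P')|$ vertices. Respond with a maximum weight partial matching. The vector equal to $1/(4N^\lambda)$ on $W'$ lies in the bipartite matching polytope, so part (c) follows as before.
4. Delete both the sites and the labels of an accepted piece. This removes at most twice its price in edges of $P^*$.

Sections 5 and 6 are unchanged, and the final partial matching is completed arbitrarily. ∎

## 8. Conclusions

We have shown that every non-negative energy with first and second order potentials can be maximized within a factor $O(N^{0.26})$ in polynomial time, with or without one-to-one constraints. The constant $b$ is far too large for practical use, so we report no experiments.

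The exponent $1/4$ remains open. Our analysis gives it whenever the same side has the smaller margin throughout the descent. The remaining gap comes from descents in which the two margins cross.
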